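# Data Rate Limitations for Uncertain Systems under Arbitrary Causal Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the data rate needed to stabilize, over a lossless channel, an autoregressive plant of any order whose coefficients vary arbitrarily in time within given intervals. All deterministic causal encoders and controllers are allowed. Let $\delta$ be the margin to the largest tolerable uncertainty. For a nominally unstable plant whose last coefficient stays away from zero, the minimum fixed-length rate is $(1/m+o(1))\log_2\ln(1/\delta)$ as $\delta\to0$, where $m$ is an explicit integer. For almost every such plant the additive error is bounded. If the sum of the nominal poles exceeds one in modulus, the rate is found to within $o(1)$ bits, and it is governed by that sum rather than by the product of the poles. Variable-length codes remove the divergence. With real codeword lengths and any $\delta>0$, the minimum worst-case average rate is at most $\sum_i\log_2(1+|\lambda_i|)+\log_2e$, where $\lambda_i$ are the nominal poles. For unstable scalar plants with nonvanishing gain, we determine this rate exactly.

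## 1 Introduction

When a feedback loop is closed over a shared network, each sensor receives only a few bits per sampling period, and the designer must know how many are enough. For a known linear plant, the data rate theorem gives the answer as the logarithm of the product of the moduli of the unstable poles [1, 2, 3]. Time-sharing approaches this bound, and variable-length codes cannot improve it. Packet losses were incorporated in [4].

Much less is known for uncertain plants. Sufficient rates appear in [5, 6], and there are bounds for random scalar gains [7] and for set-valued additive disturbances [8]. Okano and Ishii [9] asked how large the rate must be under parametric uncertainty. They considered autoregressive plants of order $n$ with coefficients in intervals $[a_i^*-\epsilon_i,a_i^*+\epsilon_i]$, and later optimized the quantizer [10, 11, 12]. For a lossless channel, their best necessary condition is

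$$R>\log_2\frac{\ln\big(1/(1-\epsilon_n)\big)}{\operatorname{artanh}(\epsilon_n/|a_n^*|)},\tag{1}$$

where $|a_n^*|$ is the modulus of the product of the nominal poles. This condition concerns schemes that quantize each output once and use the resulting intervals independently. Even in that class, it does not match the sufficient conditions for general $n\ge2$. The authors note in [10] that more general schemes may need fewer bits but are hard to analyze.

In this paper we remove the structural restrictions on the encoder and the controller. Stabilization requires the margin $\delta=1-\sum_i\epsilon_i$ to be positive, and we determine how the rate behaves up to this threshold. There are three findings. The first two assume that the nominal plant is unstable and that the last coefficient stays away from zero.

First, the minimum fixed-length rate is asymptotic to $\frac1m\log_2\ln(1/\delta)$ as $\delta\to0$. The integer $m$, which we call the *reaction time*, is computed by a linear recursion. For almost every plant, the necessary and sufficient rates differ by a bounded number of bits. Time-sharing does not change this if the uncertain lags have no common divisor. Since $m=n$ can occur, (1) can exceed the true minimum by a factor approaching $n$.

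Second, if the sum $a_1^*$ of the nominal poles satisfies $|a_1^*|>1$, the minimum fixed-length rate is

$$\log_2\frac{\ln(1/\delta)}{\operatorname{artanh}(1/|a_1^*|)}+o(1)$$

for every order. The product of the poles does not appear.

Third, the divergence is caused by fixing packet lengths in advance. With variable-length codes, the worst-case average rate stays bounded on the whole range $\delta>0$, for every order. For unstable scalar plants with nonvanishing gain, we obtain it exactly for each $\delta$, counting real codeword lengths. Thus uncertainty opens an unbounded gap between two notions of rate that agree for known plants.

The results are for lossless channels. The first two persist for loss probabilities of order $o(\delta)$, but a fixed positive loss probability is not treated.

Section 2 sets up the problem. Sections 3 and 4 give the necessary and the sufficient condition for prescribed packet lengths. Section 5 treats variable lengths, and Section 6 concludes. We write $\log$ for $\log_2$ and $\|\cdot\|$ for the maximum norm, and we set $\operatorname{sgn}0=1$.

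## 2 Problem Formulation

The plant is

$$y_{k+1}=\sum_{i=1}^na_{i,k}\,y_{k+1-i}+u_k,\qquad a_{i,k}\in\mathcal A_i:=[a_i^*-\epsilon_i,\,a_i^*+\epsilon_i],\tag{2}$$

where the $\epsilon_i\ge0$ are not all zero. The coefficients may change arbitrarily with $k$. The initial values $y_{1-n},\dots,y_0$ lie in $[-1,1]$; by scaling, the size of this box is immaterial. The nominal poles $\lambda_1,\dots,\lambda_n$ are the roots of $\lambda^n-\sum_ia_i^*\lambda^{n-i}$. The *margin* is $\delta:=1-\sum_i\epsilon_i$.

A *scheme* consists of arbitrary maps

$$s_k=E_k(y_{1-n},\dots,y_k),\qquad u_k=C_k(s_0,\dots,s_k),$$

where the symbols $s_k$ lie in a countable set.

**Definition 1.** A scheme is *stabilizing* if $\sup|y_k|\to0$ as $k\to\infty$, where the supremum is over all initial values and coefficient sequences.

We distinguish three ways of using the channel.

- *Fixed length.* Each $s_k$ takes at most $N$ values. The rate is $\log N$.
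- *Time-sharing.* Each $s_k$ takes at most $N_k$ values, for a sequence $N_k$ chosen in advance. The rate is $\limsup_T\frac1T\sum_{k<T}\log N_k$.
- *Variable length.* Given the past symbols, each value $s$ of $s_k$ has a real length $\ell_k(s)\ge0$, with $\sum_s2^{-\ell_k(s)}\le1$. The rate is $\limsup_TS_T/T$, where $S_T$ is the supremum of $\sum_{k<T}\ell_k(s_k)$ over all trajectories.

The infima over stabilizing schemes are denoted by $R_{\rm fix}\ge R_{\rm ts}\ge R_{\rm var}$, respectively. Real lengths play the same role as a noninteger $\log N$. Rounding them up gives binary prefix codes at a cost of at most one bit per step. By the Kraft inequality, at most $2^{S_T}$ symbol sequences of length $T$ occur.

We next normalize the plant. Let $\rho>0$ solve $\sum_i\epsilon_i\rho^{-i}=1$. If $\delta>0$, then

$$1-\delta\le\rho\le(1-\delta)^{1/n}.\tag{3}$$

Replace $y_k$ by $\rho^{-k}y_k$ and $u_k$ by $\rho^{-k-1}u_k$. This gives the *normalized plant*, with centers $\alpha_i=a_i^*\rho^{-i}$ and half-widths $\beta_i=\epsilon_i\rho^{-i}$, so that $\sum_i\beta_i=1$. Given the past, its output $y_k$ can be any point of $[c_k-r_k,c_k+r_k]$, where

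$$c_k:=\sum_i\alpha_iy_{k-i}+u_{k-1},\qquad r_k:=\sum_i\beta_i|y_{k-i}|.$$

Put $w_i:=\beta_i+\dots+\beta_n$, so that $w_1=1$. Every sequence $v_k$ satisfies

$$\sum_iw_iv_{k+1-i}-\sum_iw_iv_{k-i}=v_k-\sum_i\beta_iv_{k-i}.\tag{4}$$

In particular, $V_k:=\sum_iw_i|y_{k+1-i}|$ satisfies $V_k\ge|y_k|$ and $V_k-V_{k-1}=|y_k|-r_k$.

Call the choice $y_k=c_k+\operatorname{sgn}(c_k)r_k$ *greedy*. It gives

$$|y_k|=r_k+|c_k|,\qquad V_k=V_{k-1}+|c_k|.\tag{5}$$

Hence no controller can force $V_k$ to decrease. With exact observations, choosing $c_k=0$ keeps it from increasing. Thus $\rho$ is the optimal decay rate without communication constraints, and stabilization requires $\delta>0$. This threshold is of the familiar $\ell^1$ small-gain type [13].

## 3 Necessary Condition

In this section we bound $R_{\rm fix}$ and $R_{\rm ts}$ from below. We first define the integer that governs them.

Take a normalized plant $(\alpha,\beta)$ and a sequence $\xi$ of signs $\xi_j\in\{\pm1\}$. Let $z_0=1$, let $z_j=0$ for $j<0$, and put

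$$z_j=\sum_i(\beta_i+\alpha_i\xi_j\xi_{j-i})z_{j-i}\quad(j\ge1),\qquad D_j(\xi):=\sum_iw_iz_{j+1-i}.\tag{6}$$

The quantity $b_j:=\sum_i\alpha_i\xi_{j-i}z_{j-i}$ depends only on $\xi_0,\dots,\xi_{j-1}$. By (4),

$$z_j=\sum_i\beta_iz_{j-i}+\xi_jb_j,\qquad D_j=D_{j-1}+\xi_jb_j,\qquad D_0=1.\tag{7}$$

**Definition 2.** The *reaction time* $m$ is the least $j$ with $\min_\xi D_j(\xi)\le0$. The plant is *regular* if $\min_\xi D_m(\xi)<0$.

To interpret this, suppose that the output falls short of its extreme magnitude by a small amount $d$ and that the controller does not notice. If the outputs have signs $\xi$, then $j$ steps later $V$ is lower by $dD_j(\xi)$. The shortfall is therefore harmless at first, and the encoder has $m$ symbols in which to report its order of magnitude.

Since $D_1=1\pm\alpha_1$, we have $m=1$ exactly when $|\alpha_1|\ge1$, and the plant is then regular if $|\alpha_1|>1$. If $\alpha_1=\dots=\alpha_{n-1}=0$ and $|\alpha_n|>1$, the plant is regular with $m=n$, and so are all nearby plants. Each $D_j(\xi)$ is a polynomial in $\alpha$ that equals one at $\alpha=0$. Hence, for each $\beta$, almost every $\alpha$ with finite $m$ is regular.

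We study plants approaching the threshold.

**Assumption 1.** The plants form a family with margin $\delta\downarrow0$ and $(a^*,\epsilon)=(\bar a,\bar\epsilon)+O(\delta)$. The limit plant has a nominal pole of modulus greater than one, and $|\bar a_n|>\bar\epsilon_n$.

The basic example is $a^*=\bar a$ and $\epsilon=(1-\delta)\bar\epsilon$. Both conditions on the limit follow from the inequality $|\bar a_n|-\bar\epsilon_n>1$ assumed in [9]. The limit plant is normalized, and from now on $m$ and regularity refer to it. We write

$$L:=\ln(1/\delta).$$

Implied constants may depend on the family, but not on $\delta$ or on the scheme.

**Theorem 1.** Let Assumption 1 hold. Then $m$ is finite, and as $\delta\to0$:

(a) $R_{\rm fix}\ge\frac1m\log L-O(\log\log L)$.

(b) If the limit plant is regular, then $R_{\rm fix}\ge\frac1m\log L-O(1)$.

(c) If $|\bar a_1|>1$, then $R_{\rm fix}\ge\log\dfrac{L}{\operatorname{artanh}(1/|\bar a_1|)}-o(1)$.

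If $\gcd\{i:\bar\epsilon_i>0\}=1$, the same bounds hold for $R_{\rm ts}$.

Unlike the arguments in [9, 10], the proof does not propagate estimation intervals. It compares trajectories that the controller cannot distinguish. We need two lemmas.

**Lemma 1.** For the limit plant, $m<\infty$. Moreover, there are signs $\xi$ and an integer $J\ge m$ with $D_m(\xi)\le0$ and $D_J(\xi)<0$. In the regular case one can take $J=m$.

*Proof.* Here $(\alpha,\beta)=(\bar a,\bar\epsilon)$. Suppose that all $D_j(\xi)$ are positive. Then $|b_j|<D_{j-1}$ by (7). Let $\xi_0=1$, and let the later signs be independent and uniform. Then $\mathrm E[D_j]=1$, so $\mathrm E|b_j|\le1$, and induction in (7) gives $\mathrm E|z_j|\le j+1$.

The sequence $h_j:=\mathrm E[\xi_jz_j]$ satisfies $h_0=1$ and $h_j=\mathrm E[b_j]=\sum_i\alpha_ih_{j-i}$ for $j\ge1$. Thus

$$\sum_{j\ge0}h_jx^j=\Big(1-\sum_i\alpha_ix^i\Big)^{-1},$$

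and the series converges for $|x|<1$. This contradicts the existence of a pole of modulus greater than one. Hence $m<\infty$.

It remains to treat a plant that is not regular. Fix $\xi_0,\dots,\xi_m$ with $D_m=0$. Suppose that $b_j=0$ for all $j>m$ and all choices of the later signs. By (7), $z$ is then independent of those signs. Since $\beta_n\pm\alpha_n\ne0$, recursion (6) can be solved backward, so $z_l\ne0$ for some $l>m$. Flipping $\xi_l$ changes $b_{l+n}$ by $\pm2\alpha_nz_l\ne0$, a contradiction.

So for some choice of signs there is a first $J>m$ with $b_J\ne0$. Then $D_{J-1}=0$, and one value of $\xi_J$ gives $D_J<0$. ∎

Fix such $\xi$ and $J$, with $J=m$ in the regular case. By (3), the normalized plants of the family are within $O(\delta)$ of the limit. Hence there are constants $C_0>0$ and $\kappa\in(0,1]$ such that, for small $\delta$, they satisfy

$$D_m(\xi)\le C_0\delta,\qquad D_J(\xi)\le-\kappa.\tag{8}$$

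In the rest of this section, $y_k$ is the normalized output. Fix a time-sharing scheme and a number $\gamma\in[\delta,1)$. Call a time $k\ge1$ *exposed* if every trajectory up to time $k-1$ has a continuation with

$$V_{k+J}\ge V_{k-1}+\gamma r_k.$$

Put $W_k:=N_k\cdots N_{k+m-1}$ and $W_k':=N_k\cdots N_{k+J-1}$.

**Lemma 2.** There is a constant $C$, depending only on the family, such that for small $\delta$ every time $k$ that is not exposed satisfies:

(a) $\ln(1/\gamma)\le CW_k(1+\ln W_k')$.

(b) In the regular case, $\ln(1/\gamma)\le CW_k$.

(c) If $|\bar a_1|>1$, then $\ln\frac1{2\gamma}\le N_k\operatorname{artanh}(1/|\alpha_1|)$.

*Proof.* Relabel time so that $k=0$, and write $W=W_0$ and $W'=W_0'$. Fix a past for which every continuation has $V_J<V_{-1}+g$, where $g:=\gamma r$ and $r:=r_0$. By (5), $g>0$. Set $\xi_j=\operatorname{sgn}y_j$ for $j<0$.

For $d\in[0,r]$, define a test trajectory by

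$$y_0=c_0+\xi_0(r-d),\qquad y_j=c_j+\xi_j\sum_i\beta_i\xi_{j-i}y_{j-i}\quad(1\le j\le J).$$

It is admissible because $|y_j-c_j|\le r_j$. Let

$$U_j:=\sum_iw_i\xi_{j+1-i}y_{j+1-i}\le V_j,\qquad\Delta_j(d):=V_{-1}+g-U_j.$$

By (4), we have $\Delta_{-1}=g$, $\Delta_0=g-\xi_0c_0+d$, and $\Delta_j=\Delta_{j-1}-\xi_jc_j$ for $j\ge1$.

Following the test trajectory to time $j-1$ and continuing greedily gives $V_J\ge U_{j-1}+|c_j|$. By the choice of the past and induction on $j$,

$$|c_j|\le\Delta_{j-1},\qquad0\le\Delta_j\le2^j(d+2g)\qquad(0\le j\le J),\tag{9}$$

and $\Delta_j\le2\Delta_{j-1}$ for $j\ge1$. These estimates hold for any choice of $\xi_0,\dots,\xi_J$.

Suppose that the trajectories for $d$ and $d'$ produce the same symbols $s_0,\dots,s_{j-1}$. We then say that they share their *$j$-word*. Their inputs agree through time $j-1$, so for $l\le j$ their values of $\xi_ly_l$ differ by $-(d-d')z_l$. Therefore

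$$\Delta_j(d)-\Delta_j(d')=(d-d')D_j(\xi).\tag{10}$$

*Part (b).* Let $d>d'\ge g$ share their $m$-word. By (8)–(10),

$$\kappa(d-d')\le\Delta_m(d')\le3\cdot2^md'.$$

Hence, with $K=2+3\cdot2^m/\kappa$, those of the points $g,Kg,K^2g,\dots$ that lie in $[0,r]$ have distinct $m$-words. There are at most $W$ words, so $K^Wg>r$. This proves (b).

*Part (a).* Put $\theta=2^{-J}\kappa/W'$. If $C_0\delta>\theta/4$, then $1/\gamma\le1/\delta=O(W')$, and (a) holds. Assume therefore that $C_0\delta\le\theta/4$.

Let $g\le x\le r/2$. Among the $W'+1$ points $x+lx/W'$, $0\le l\le W'$, two share their $J$-word. Let $d(x)\in[x,2x]$ be the smaller one. By (8)–(10), $\Delta_J(d(x))\ge\kappa x/W'$, and so $\Delta_m(d(x))\ge\theta x$.

Now suppose that $g\le x'\le x/2$ and that $d(x')$ and $d(x)$ share their $m$-word. Then

$$\theta x\le\Delta_m(d(x))\le\Delta_m(d(x'))+2xC_0\delta\le2^{m+2}x'+\theta x/2,$$

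so $x/x'\le2^{m+3}/\theta$. Take $K=2^{m+4}/\theta$. The points $d(K^lg)$ with $l\ge0$ and $K^lg\le r/2$ then have distinct $m$-words. Thus $K^Wg>r/2$, which proves (a).

*Part (c).* Here $J=1$. Write $y_0=c_0+v$ with $|v|\le r$, and put $\bar r=r+2g$ and $a=|\alpha_1|>1$. Applying (9) with $\xi_0=\operatorname{sgn}v$ gives $|c_1|\le\bar r-|v|$. If $v$ and $v'$ produce the same symbol, their values of $c_1$ differ by $\alpha_1(v-v')$. Hence

$$a|v-v'|\le(\bar r-|v|)+(\bar r-|v'|).\tag{11}$$

Give $[-r,r]$ the measure $dv/(\bar r-|v|)$. Its total mass is $2\ln(\bar r/2g)\ge2\ln\frac1{2\gamma}$. We claim that the interval between $v$ and $v'$ has mass at most $\ln\frac{a+1}{a-1}=2\operatorname{artanh}(1/a)$.

If $v$ and $v'$ have the same sign, (11) bounds the ratio of $\bar r-|v|$ and $\bar r-|v'|$ by $\frac{a+1}{a-1}$, which gives the claim. If they have opposite signs, (11) gives $|v|+|v'|\le2\bar r/(a+1)$. The mass is then at most $-\ln\big(1-(|v|+|v'|)/\bar r\big)\le\ln\frac{a+1}{a-1}$.

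So the convex hull of the set of $v$ assigned to one symbol has mass at most $2\operatorname{artanh}(1/a)$. At most $N_0$ such hulls cover $[-r,r]$, which proves (c). ∎

Covering in a logarithmic measure, as in the last step, is also used in [14] for the initial state of a known scalar plant under an $H_\infty$ constraint.

*Proof of Theorem 1.* Fix $\zeta\in(0,1)$ and let $\gamma=\delta^{1-\zeta}$. Consider a stabilizing scheme with finite rate $R$. By (3), for small $\delta$ every trajectory satisfies

$$V_k\le C'e^{3\delta k},\tag{12}$$

where $C'$ may depend on the scheme. We start from $y_0=1$ with all earlier values zero, so that $V_0=1$.

On any trajectory, collecting the coefficients of $|y_t|,\dots,|y_{t+1-n}|$ gives $r_{t+1}+\dots+r_{t+n}\ge V_t$. Thus

$$r_k\ge V_t/n\quad\text{for some }k\in(t,t+n].\tag{13}$$

*Fixed length.* Suppose that all times are exposed. From time $t$, play greedily until reaching a time $k$ as in (13). Use its exposure, and then play greedily again. This gives $V_{t+n+J}\ge(1+\gamma/n)V_t$. Iteration contradicts (12) when $\delta$ is small.

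So some time is not exposed. Since $N_k$ is constant, the inequalities of Lemma 2 hold for every $k$.

*Time-sharing.* Under the gcd condition, every large integer is a sum of indices $i$ with $\bar\epsilon_i>0$. Along a greedy trajectory, $r_{k+i}\ge\beta_i|y_k|\ge\beta_ir_k$. Together with (13), this gives constants $n_0$ and $c>0$ such that greedy play from any time $t$ yields $r_{t+n_0}\ge cV_t$. An exposed time $k\ge n_0$ can therefore be used to obtain

$$V_{k+J}\ge(1+c\gamma)V_{k-n_0}.$$

Suppose that $[n_0,T]$ contains $M$ exposed times. We can select at least $M/(n_0+J)$ of them with gaps of at least $n_0+J$, and play greedily in between. By (12),

$$(1+c\gamma)^{M/(n_0+J)}\le C'e^{3\delta(T+J)}.$$

Hence the exposed times have upper density $O(\delta/\gamma)=O(\delta^\zeta)$.

In both cases, the inequalities of Lemma 2 hold outside a set of upper density $O(\delta^\zeta)$. Take logarithms and average over $k$, using $N_k\ge1$ at the exceptional times. Lemma 2(b) gives $mR\ge\log L-O(1)$, which is (b). Lemma 2(a) and Jensen's inequality give

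$$mR+\log(1+JR)\ge\log L-O(1),$$

which implies (a). Lemma 2(c) gives

$$R\ge\big(1-O(\delta^\zeta)\big)\log\frac{(1-\zeta)L-\ln2}{\operatorname{artanh}(1/|\alpha_1|)}.$$

Letting $\delta\to0$ and then $\zeta\to0$ proves (c). ∎

## 4 Sufficient Condition

We now construct fixed-length schemes that meet these bounds.

**Theorem 2.** Let Assumption 1 hold. As $\delta\to0$:

(a) $R_{\rm fix}\le\frac1m\log L+O(1)$.

(b) If $|\bar a_1|>1$, then $R_{\rm fix}\le\log\dfrac{L}{\operatorname{artanh}(1/|\bar a_1|)}+o(1)$.

Under Assumption 1, Theorems 1 and 2 thus determine the leading term of $R_{\rm fix}$. The error is $O(1)$ for regular plants and $o(1)$ when $|\bar a_1|>1$.

The theorems also describe a fixed plant, however far it is from the threshold. Let $\rho(N)$ be the infimum of those $\nu>0$ for which some $N$-symbol scheme achieves $\nu^{-k}\sup|y_k|\to0$.

**Corollary 1.** Suppose that (2) satisfies $|a_n^*|>\epsilon_n$ and has a nominal pole of modulus greater than $\rho$. Let $m$ be the reaction time of its normalized plant. Then $\rho(N)>\rho$ for all $N$, and

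$$\rho(N)-\rho=\exp\big(-N^{m+o(1)}\big)\qquad(N\to\infty).$$

If the normalized plant is regular, the exponent is $-\Theta(N^m)$. If $|a_1^*|>\rho$, it is $-(1+o(1))N\operatorname{artanh}(\rho/|a_1^*|)$.

*Proof.* The signal $\nu^{-k}y_k$ obeys the plant with centers $a_i^*\nu^{-i}$ and half-widths $\epsilon_i\nu^{-i}$. As $\nu\downarrow\rho$, these plants satisfy Assumption 1, with $\delta=\Theta(\nu-\rho)$ and limit $(\alpha,\beta)$. By Theorems 1 and 2, their least stabilizing alphabet size $N(\nu)$ is finite and tends to infinity. Hence $g:=\rho(N)-\rho$ is positive and tends to zero. Now apply the theorems to $N(\rho+2g)\le N<N(\rho+g/2)$. ∎

The loss in decay rate is therefore doubly exponentially small in the number of bits. For a known plant, a volume count shows that the loss is at least $(|a_n^*|/N)^{1/n}$; see [2].

*Proof of Theorem 2.* We work with the normalized plant. For each integer $T\ge2$, we construct a scheme that keeps $|y_k|\le H$ for $k\le T$, where $H\ge1$ is independent of $T$ and $\delta$. Restarting it every $T$ steps, with the range multiplied by $H$, bounds the original output by $\rho^kH^{1+k/T}$. By (3), the choice $T=\lceil L/\delta\rceil$ is stabilizing for small $\delta$. Note that $\ln T=(1+o(1))L$.

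The encoder always transmits $\xi_k:=\operatorname{sgn}y_k$. At time zero it transmits the signs of all $n$ initial values. Define the shortfall

$$d_k:=r_k-\xi_k(y_k-c_k)\ge0.$$

Let $x_k=(|y_k|,\dots,|y_{k+1-n}|)^\top$ and $B=(1,0,\dots,0)^\top$. Let $P$ have first row $\beta$, ones on the subdiagonal, and zeros elsewhere. Then $w^\top P=w^\top$, $V_k=w^\top x_k$, and

$$x_k=Px_{k-1}+(\xi_kc_k-d_k)B,\qquad V_k=V_{k-1}+\xi_kc_k-d_k.\tag{14}$$

Both sides keep an estimate $\hat x_k$, starting from $\hat x_0=0$. The controller applies

$$u_{k-1}=-f_k\hat x_{k-1},\qquad f_k:=(\alpha_1\xi_{k-1},\dots,\alpha_n\xi_{k-n}).$$

Write $\tilde x_k:=\hat x_k-x_k$, so that $c_k=-f_k\tilde x_{k-1}$. The prediction error $\tilde x_k^-:=P\hat x_{k-1}-x_k$ satisfies

$$\tilde x_k^-=M_k\tilde x_{k-1}+d_kB,\qquad M_k:=P+\xi_kBf_k.\tag{15}$$

At time $k$ the encoder may describe a *correction* $v$, and then $\hat x_k=P\hat x_{k-1}-v$. Otherwise $\hat x_k=P\hat x_{k-1}$.

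Fix a constant $G\ge1+\sum_i|\alpha_i|$ valid for all small $\delta$. Then $\|M_k\|\le G$ and $|f_kv|\le G\|v\|$. Comparison with (6) shows that

$$w^\top M_{l+j}\cdots M_{l+1}B=D_j(\xi_l,\xi_{l+1},\dots).\tag{16}$$

**Part (a).** The encoder spends $m$ symbols on the order of magnitude of a shortfall, and abandons the message whenever a much larger shortfall occurs.

By the definition of $m$ and continuity, there is $D\in(0,1]$ such that $D_j(\xi)\ge D$ for all $j<m$, all $\xi$, and all small $\delta$. Put

$$K=4nG^m/D,\qquad\Lambda=n+DK,\qquad H=n+2\Lambda.$$

Fix a finite set $\mathcal Q\subset\mathbb R^n$ that approximates every vector of norm at most $2K^{m-1}$ to within $D/(4\Lambda)$.

Time is divided into episodes, and a correction is sent only at the end of an episode. Let $t$ be the end of the previous episode, with $t=0$ for the first. The encoder computes

$$\mu_t=\eta:=\max\{\|\tilde x_t\|,1/T\},\qquad\mu_k=\max\{K\mu_{k-1},d_k\}\quad(k>t).$$

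Call $k$ a *start* if $k=t+1$ or $d_k>K\mu_{k-1}$. At each start, the encoder drops any unfinished message and begins sending the integer $\lceil\log\mu_k\rceil$ in $m$ digits, one per step. A flag bit marks the starts.

The episode ends at $t'=k+m-1$ if $k$ is a start and there is no start in $(k,t']$. The controller then knows $\hat\mu=2^{\lceil\log\mu_k\rceil}\in[\mu_k,2\mu_k)$.

Since $K\ge2G$, induction in (15) gives $\|\tilde x_l^-\|\le2\mu_l$ throughout the episode. In particular, $\|\tilde x_{t'}^-\|\le2K^{m-1}\hat\mu$. With the last digit, the encoder sends the point $q\in\mathcal Q$ nearest to $\tilde x_{t'}^-/\hat\mu$. The correction is $\hat\mu q$, and so

$$\Lambda\|\tilde x_{t'}\|\le D\mu_k/2.\tag{17}$$

To analyze the episode, put $\Phi:=V_t+\Lambda\eta$. Let $k$ be any start, and let $k+j$ be a time in the episode with $0\le j<m$. Iterate (15), and use (16) and $d_l\ge0$. This gives

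$$w^\top\tilde x_{k+j}^-\ge Dd_k-2nG^m\mu_{k-1}\ge Dd_k-\tfrac D2\mu_k\ge\tfrac D2\mu_k-DK\eta.$$

The last step holds because, at a start, either $\mu_k=d_k$ or $\mu_k=K\eta$. No correction has been made since time $t$, so

$$w^\top P\hat x_{k+j-1}=w^\top\hat x_t\le V_t+n\eta.$$

Subtracting gives

$$V_{k+j}+\tfrac D2\mu_k\le\Phi.\tag{18}$$

By (17) and (18), the value of $\Phi$ for the next episode is at most $\Phi+\Lambda/T$. Initially $\Phi\le n+\Lambda$, so $\Phi\le H$ up to time $T$. Every time in an episode, finished or not, lies fewer than $m$ steps after a start. Thus (18) gives $|y_k|\le H$ for $k\le T$.

Inequality (18) also gives $1/T\le\mu_k\le2H/D$ at each start. The transmitted integer therefore has at most $\log(2HT/D)+2$ possible values. A symbol consists of a sign, a flag, a digit and a point of $\mathcal Q$, so

$$N\le2^n+4|\mathcal Q|\,\big\lceil(\log(2HT/D)+2)^{1/m}\big\rceil=O(L^{1/m})$$

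suffices. This proves (a).

**Part (b).** To obtain the sharp constant, each symbol describes either a new shortfall or the accumulated error, but not both.

Fix $0<\phi<1/|\bar a_1|$, and choose $\kappa>0$ with $|\alpha_1|\phi+2\kappa\le1$ for small $\delta$. Now set

$$\Gamma=\frac{1+\phi}{1-\phi},\quad K=\frac{G^2}\kappa,\quad\Lambda=\frac\kappa\Gamma,\quad\theta=\frac\Lambda{G+\Lambda},\quad H=n+2(G+\Lambda).$$

Let $\mathcal Q$ be a finite set that approximates every vector of norm at most $G+K$ to within $\theta$. Cover $[1/T,H]$ by $\lceil\ln(HT)/\ln\Gamma\rceil$ intervals of the form $[h,\Gamma h]$. Both sides keep a number $\eta_k\ge\max\{\|\tilde x_k\|,1/T\}$, with $\eta_0=1$.

Put $\Phi_k:=V_k+|c_{k+1}|+\Lambda\eta_k$, so that $\Phi_0\le n+G+\Lambda$. By (14),

$$\Phi_k-\Phi_{k-1}\le|c_{k+1}|+\Lambda\eta_k-\Lambda\eta_{k-1}-d_k.\tag{19}$$

Suppose inductively that $\Phi_{k-1}\le H$. Then $d_k\le H$, by (14) and $V_k\ge0$. There are two cases, which use disjoint sets of symbols.

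(i) $d_k\le K\eta_{k-1}$. By (15), $\|\tilde x_k^-\|\le(G+K)\eta_{k-1}$. The encoder sends the nearest correction in $\eta_{k-1}\mathcal Q$, and we set $\eta_k=\max\{\theta\eta_{k-1},1/T\}$. Since $|c_{k+1}|\le G\eta_k$, the right-hand side of (19) is at most $(G+\Lambda)/T$.

(ii) $d_k>K\eta_{k-1}$. The encoder names an interval $[h,\Gamma h]$ containing $d_k$. The correction is $\hat dB$ with $\hat d=(1+\phi)h$, so $|d_k-\hat d|\le\phi d_k$. Since $\|M_k\tilde x_{k-1}\|\le\kappa d_k/G$, we obtain

$$\|\tilde x_k\|\le(\kappa+\phi)d_k\le d_k,\qquad|c_{k+1}|\le(\kappa+|\alpha_1|\phi)d_k\le(1-\kappa)d_k.$$

Set $\eta_k=\Gamma h\in[d_k,\Gamma d_k]$. Then $\Lambda\eta_k\le\kappa d_k$, so the right-hand side of (19) is nonpositive.

Consequently, $|y_k|\le\Phi_k\le H$ for $k\le T$. The number of symbols is at most

$$2^n+2|\mathcal Q|+2\Big\lceil\frac{\ln(HT)}{\ln\Gamma}\Big\rceil=\frac{(1+o(1))L}{\operatorname{artanh}\phi}.$$

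Letting $\phi\uparrow1/|\bar a_1|$ proves (b). ∎

**Remark 1 (rare packet losses).** Suppose, as in [9], that packets are lost independently with probability $p$ and are acknowledged before the next step. Require $\sup\mathrm E[y_k^2]\to0$, where the supremum is over initial values and deterministic coefficient sequences. If $p=o(\delta)$, Theorems 1 and 2 remain valid.

For necessity, the run without losses has probability $(1-p)^k$ up to time $k$. Its original output is therefore $O((1-p)^{-k/2})$. This implies (12), which was the only use of stability.

For sufficiency, apply zero input at a loss and restart with the range multiplied by $GH$. The original output then satisfies

$$\mathrm E[y_k^2]\le\rho^{2k}(GH)^{2+2k/T}(1+pG^2H^2)^k,$$

which tends to zero when $\delta$ is small.

As an illustration, take $n=2$, $a_2^*=10$, $\epsilon_1=0$ and $\epsilon_2=1-\delta$. Within its class of schemes, (1) requires about $9.97L$ symbols, whatever the value of $a_1^*$. For $a_1^*=2$, the true minimum is asymptotic to $L/\operatorname{artanh}(1/2)\approx1.82L$. For $|a_1^*|<1$, the plant is regular with $m=2$, and the true minimum is of order $\sqrt L$.

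## 5 Limitation on the Variable-Length Data Rate

Variable-length codes are common in stochastic control, where the expected length is counted [15]. Here the average length must be small on every trajectory. This is possible because a fine description is needed only after a large shortfall or before one has accumulated, and a codeword can describe each shortfall relative to the previous ones. The first result requires no assumption on the nominal plant.

**Theorem 3.** For every plant (2) with $\delta>0$,

$$\sum_i\log\max\{1,|\lambda_i|\}\le R_{\rm var}\le\log\Big(1+\sum_i|a_i^*|\Big)+\log e\le\sum_i\log(1+|\lambda_i|)+\log e.$$

Moreover, a variable-length scheme of finite rate achieves $\sup|y_k|=O(\rho^k)$.

The lower bound is the classical one. If all nominal poles are unstable, uncertainty thus costs at most $\log e+\sum_i\log(1+1/|\lambda_i|)$ extra bits, however small the margin. The last assertion contrasts with Corollary 1, where no finite alphabet attains $\rho$.

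For scalar plants we obtain the exact value.

**Theorem 4.** Let $n=1$, and write $a=|a_1^*|$ and $\epsilon=\epsilon_1$. Suppose that $0<\epsilon<\min\{1,a\}$ and $a+\epsilon\ge1$. With $r=(a-\epsilon)/(a+\epsilon)$,

$$R_{\rm var}=\sup_{q>1}\Psi(q),\qquad\Psi(q):=q\log(a+\epsilon)+(q-1)\log\frac{1-r^{q/(q-1)}}2.$$

**Remark 2.** We can rewrite

$$\Psi(q)=\log(a+\epsilon)+(q-1)\log\Big(\epsilon+\frac{a-\epsilon}2\big(1-r^{1/(q-1)}\big)\Big).$$

For $\epsilon\le1$, the second term is at most $\frac{a-\epsilon}2\log\frac1r$. At $\epsilon=1$ it tends to this value as $q\to\infty$. Hence, for $a>1$,

$$\lim_{\epsilon\uparrow1}R_{\rm var}=\log(a+1)+\frac{a-1}2\log\frac{a+1}{a-1}.$$

For $a=3$ the limit is exactly three bits, whereas $R_{\rm ts}\to\infty$. As $a\to\infty$, the last term tends to $\log e$, so this constant in Theorem 3 cannot be lowered.

*Proof of Theorem 3.* For the lower bound, use the nominal coefficients and project the state onto the unstable modes. For a fixed symbol sequence, volumes grow by $\prod_{|\lambda_i|>1}|\lambda_i|^T$ in $T$ steps. The final states are bounded, and at most $2^{S_T}$ sequences occur. This is the usual argument [2, 3].

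For the upper bound, take $\nu\in[\rho,1)$ and rescale the plant by $\nu$ in place of $\rho$. Then $\alpha_i=a_i^*\nu^{-i}$, $\beta_i=\epsilon_i\nu^{-i}$ and $\sum_i\beta_i\le1$. Put $A=\sum_i|\alpha_i|$. We show that the rescaled output can be kept bounded at a rate of at most $\log(e(1+A))$. If $A=0$, zero input suffices, so assume $A>0$.

Fix $\theta\in(0,1)$ and put $\Gamma=1+2\theta/A$. Both sides keep a credit $h_k>0$ and numbers $\hat y_k,\eta_k,v_k$ with

$$|y_k-\hat y_k|\le\eta_k,\qquad|y_k|\le v_k.$$

Initially $h_0=1$, and $\hat y_k=0$ and $\eta_k=v_k=1$ for $1-n\le k\le0$. The input $u_{k-1}=-\sum_i\alpha_i\hat y_{k-i}$ ensures

$$|y_k|\le\sigma_k:=\sum_i\big(\beta_iv_{k-i}+|\alpha_i|\eta_{k-i}\big).$$

At time $k\ge1$, the encoder sends $\operatorname{sgn}y_k$ and the integer $j_k\ge0$ for which

$$\Gamma^{j_k}h_{k-1}\le h_{k-1}+\sigma_k-|y_k|<\Gamma^{j_k+1}h_{k-1}.$$

Both sides then set

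$$v_k=\sigma_k+h_{k-1}-\Gamma^{j_k}h_{k-1},\qquad\eta_k=\frac\theta A\Gamma^{j_k}h_{k-1},\qquad h_k=(1-\theta)\Gamma^{j_k}h_{k-1}.$$

We have $v_k-2\eta_k<|y_k|\le v_k$, so $\hat y_k=\operatorname{sgn}(y_k)(v_k-\eta_k)$ is a valid estimate.

By construction, $v_k+A\eta_k+h_k=\sigma_k+h_{k-1}$. Therefore

$$\sum_{k=1}^{T+1}\sigma_k\le\sum_{k=1-n}^T(v_k+A\eta_k)=n(1+A)+\sum_{k=1}^T\sigma_k+1-h_T.$$

It follows that $\sigma_{T+1}+h_T\le1+n(1+A)$, so the output is bounded. Since $h_T=(1-\theta)^T\Gamma^{j_1+\dots+j_T}$, every trajectory also satisfies

$$j_1+\dots+j_T\le\mu T+O(1),\qquad\mu:=\frac{-\ln(1-\theta)}{\ln\Gamma},$$

with a uniform constant.

Give the symbol $(\pm,j)$ the length $1+\log(1+\mu)+j\log(1+1/\mu)$. These lengths satisfy the Kraft inequality with equality. The rate is at most

$$1+\log(1+\mu)+\mu\log(1+1/\mu)=1+\int_\mu^{\mu+1}\log(ex)\,dx.$$

As $\theta\to0$, we have $\mu\to A/2$. At $\mu=A/2$, strict concavity makes the right-hand side smaller than $\log(e(1+A))$. A small $\theta$ therefore gives the required rate.

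Taking $\nu=\rho$ proves the last assertion, and letting $\nu\uparrow1$ proves the upper bound on $R_{\rm var}$. Finally, $1+\sum_i|a_i^*|\le\prod_i(1+|\lambda_i|)$ by Vieta's formulas. ∎

*Proof of Theorem 4.* Changing the signs of alternate outputs, we may assume $\mathcal A_1=(a+\epsilon)[r,1]$. Write $|X|$ for the Lebesgue outer measure of a set $X$.

(Necessity) Fix $q>1$. We claim that if a bounded set $X$ is the union of finitely many sets $X_j$, then

$$\sum_j|\mathcal A_1X_j|^q\ge2^{\Psi(q)}|X|^q.\tag{20}$$

First let $X\subset(0,\infty)$. Discard empty sets, and number the rest from zero in decreasing order of $M_j:=\sup X_j$. Put $t_j=|\bigcup_{i\ge j}X_i|$. Then $M_j\ge t_j$ and $|X_j|\ge t_j-t_{j+1}$. The set $[r,1]X_j$ contains both $rX_j$ and the interval $(rM_j,M_j)$, which are disjoint. Hence

$$\frac{|\mathcal A_1X_j|}{a+\epsilon}\ge r|X_j|+(1-r)M_j\ge t_j-rt_{j+1}.$$

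For adjacent intervals, this is the expansion formula of [10]. Multiply by $r^j$, sum, and apply Hölder's inequality:

$$(a+\epsilon)|X|\le\sum_jr^j|\mathcal A_1X_j|\le\big(1-r^{q/(q-1)}\big)^{-(q-1)/q}\Big(\sum_j|\mathcal A_1X_j|^q\Big)^{1/q}.$$

For general $X$, apply this bound to the positive and negative parts. Their images lie on opposite sides of the origin. The inequalities $x^q+y^q\le(x+y)^q\le2^{q-1}(x^q+y^q)$, for $x,y\ge0$, then give (20).

Now take a stabilizing scheme of finite rate. For each sequence $\mathbf s=(s_0,\dots,s_{T-1})$ that occurs, let $X_{\mathbf s}$ be the set of possible values of $y_T$. The next symbol gives a finite cover of $X_{\mathbf s}$ by subsets $X_j$, and $X_{\mathbf sj}$ is a translate of $\mathcal A_1X_j$. By (20) and induction,

$$\sum_{\mathbf s}|X_{\mathbf s}|^q\ge2^q\,2^{T\Psi(q)}.$$

Stability gives $|X_{\mathbf s}|\le2$ for large $T$. So at least $2^{T\Psi(q)}$ sequences occur, and the rate is at least $\Psi(q)$.

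(Sufficiency) Let $R>\sup\Psi$. By a *quantizer* we mean a finite partition of $[-1,1]$ into intervals $I_j$, together with lengths $\ell_j$ satisfying the Kraft inequality. Put $\kappa_j=|\mathcal A_1I_j|/2$.

If $|y_k|\le\sigma_k$, the encoder can send the index $j$ of the cell containing $y_k/\sigma_k$. The controller centers the interval $\sigma_k\mathcal A_1I_j$ at the origin, which gives $|y_{k+1}|\le\sigma_{k+1}:=\kappa_j\sigma_k$. We start from $\sigma_0=1$.

We claim that, for every unit vector $\omega\in[0,\infty)^2$, some quantizer satisfies

$$\omega_1(\ell_j-R)+\omega_2\log\kappa_j<0\quad\text{for all }j.\tag{21}$$

If $\omega_1=0$, use a fine partition, for which $\kappa_j\le\epsilon+(a+\epsilon)|I_j|/2<1$. Otherwise put $q=\omega_2/\omega_1$. If $q\le1$, use a single cell with codeword length zero. Then $q\log\kappa_j\le\log(a+\epsilon)=\Psi(1+)<R$.

If $q>1$, put $\tau=r^{1/(q-1)}$. Use the cells $\pm(\tau^{j+1},\tau^j]$ for $0\le j<M$, together with $[-\tau^M,\tau^M]$. This is a truncated logarithmic quantizer [16]. Since $r\tau=\tau^q$, the outer cells have $\kappa_j=\frac{a+\epsilon}2(1-\tau^q)\tau^j$, while the central cell has factor $(a+\epsilon)\tau^M$. The sum $\Sigma$ of $\kappa_j^q$ over all cells therefore tends, as $M\to\infty$, to

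$$2\Big(\frac{a+\epsilon}2\Big)^q(1-\tau^q)^{q-1}=2^{\Psi(q)}.$$

For large $M$, the lengths $\ell_j=\log(\Sigma/\kappa_j^q)$ give (21).

By compactness, there are finitely many quantizers and a number $\zeta>0$ with the following property. For every $\omega\in[0,\infty)^2$, one of them satisfies

$$\omega\cdot g_j\le0\quad\text{for all }j,\qquad g_j:=(\ell_j-R,\ \log\kappa_j+\zeta).$$

We switch among these quantizers by Blackwell's approachability rule [17]. Both sides keep a vector $Z_k$, with $Z_0=0$, and use the quantizer associated with $\omega=Z_k$. If cell $j_k$ occurs, they set $Z_{k+1}=(Z_k+g_{j_k})^+$, taking positive parts componentwise. In the Euclidean norm,

$$|Z_{k+1}|^2\le|Z_k|^2+|g_{j_k}|^2.$$

Hence $\sum_{k<T}g_{j_k}\le Z_T=O(\sqrt T)$ componentwise, uniformly over trajectories. The first component gives $S_T\le RT+O(\sqrt T)$. The second gives $\log\sigma_T\le-\zeta T+O(\sqrt T)$. The scheme is therefore stabilizing, with rate at most $R$. ∎

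## 6 Conclusion

We have derived data rate limitations for plants with time-varying interval coefficients that hold for all deterministic causal schemes. Under Assumption 1, the fixed-length rate near the uncertainty threshold is governed by the reaction time. When the sum of the poles exceeds one in modulus, that sum determines the rate up to a vanishing error. Variable-length codes keep the rate bounded for every order, and their minimum rate has an exact formula for the scalar plants of Theorem 4. Open questions include the additive constant for $m\ge2$, the exact variable-length rate for $n\ge2$, and the corresponding laws at a fixed positive loss probability.
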